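# SHARP CONVERGENCE RATES AT ALMOST EVERY RISK LEVEL AND LINEAR TILT FOR DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINED PROGRAMS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhang and Chen proved that data-driven programs with distributionally robust chance constraints converge under a strict feasibility condition. We prove convergence rates assuming only a compact decision set, a continuous objective, and a measurable constraint function that is lower semicontinuous in the decision. Let $\delta$ be the error in the ambiguity set, measured in their pseudometric. At almost every feasible risk level the optimal value has error $O(\delta)$. For almost every pair of a feasible risk level and a linear tilt of the objective, the solution set has Hausdorff error $O(\sqrt\delta)$. Both exponents are optimal. Under a Gaussian tilt, the mean squared solution error, integrated over the risk level, is at most $\delta$ times an explicit constant involving the Gaussian width of the decision set. This constant is optimal up to an absolute factor for every compact decision set without isolated points. For constraints that are Lipschitz in the random vector, we also obtain rates for Wasserstein errors and for the DC approximation, at almost every risk level, constraint threshold and tilt.

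**Key words.** Distributionally robust optimization, chance constraints, convergence rates, Gaussian width, DC approximation

**AMS subject classifications.** 90C15, 90C31

## 1. Introduction.

We study the mathematical program with a distributionally robust chance constraint (MPDRCC)

$$\min_{x\in X}\ f(x)+c^\top x\quad\text{s.t.}\quad \sup_{P\in\mathcal P}P(g(x,\xi)>0)\le\alpha, \tag{1.1}$$

together with its approximation

$$\min_{x\in X}\ f(x)+c^\top x\quad\text{s.t.}\quad v_{\mathcal Q}(x):=\sup_{Q\in\mathcal Q}Q(g(x,\xi)>0)\le\alpha. \tag{1.2}$$

Here $X\subset\mathbb R^n$ is compact, and $\mathcal P,\mathcal Q$ are nonempty subsets of the set $\mathscr P(\Xi)$ of distributions on a Borel set $\Xi\subset\mathbb R^k$. Typically $\mathcal Q=\mathcal P_N$ is built from data. The vector $c$ is called a *tilt*, and $c=0$ gives the usual model.

We write $\mathcal F_{\mathcal Q}(\alpha)$, $\vartheta_{\mathcal Q}(\alpha,c)$ and $\mathcal S_{\mathcal Q}(\alpha,c)$ for the feasible set, optimal value and solution set of (1.2), and omit the subscript when $\mathcal Q=\mathcal P$. The error $d(\mathcal Q)$ is the Hausdorff distance between $\mathcal Q$ and $\mathcal P$ under the pseudometric

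$$\mathsf{dl}(P,Q):=\sup_{x\in X}|P(g(x,\xi)>0)-Q(g(x,\xi)>0)|.$$

Guo, Xu and Zhang [9] proved convergence of (1.2) to (1.1) when $v$ is continuous. Sun, Zhang and Chen [18, Theorem 3.1] removed this continuity assumption. For $c=0$, they showed that optimal values and solutions converge if $d(\mathcal P_N)\to0$, the ambiguity sets lie in a weakly compact set, $g$ is continuous in $x$, and

$$\operatorname{cl}\{x\in X:v(x)<\alpha\}\cap\mathcal S(\alpha,0)\ne\emptyset. \tag{1.3}$$

Their theorem gives no rate. Related convergence results cover Wasserstein ambiguity sets [6] and discretization [12].

The known rates use further structure.

- For a single distribution, Henrion and Römisch [10, 11] obtained Hölder stability of solutions from metric regularity and growth conditions, in particular for $r$-concave distributions.
- For a related robust model, Lei and Mehrotra [14] bounded the error in the value. They assume bounded densities and Lipschitz dependence of the value on the risk level.
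- For a single distribution, Tian and Royset [19] obtained convergence without a constraint qualification by relaxing the approximating problem. Their rates assume metric subregularity and a condition on outer Minkowski content.
- Regularity at almost every parameter is known for smooth programs [17] and semi-algebraic programs [8]. The function $v$ need not belong to either class.

We show that the unmodified problem (1.2) has optimal rates at almost every parameter, with none of this structure. Let $z\sim N(0,I_n)$, let $\Delta\ge\max_Xf-\min_Xf$ and $\sigma>0$, and put

$$w(z):=\max_{x,y\in X}z^\top(x-y),\qquad \omega:=\big(\mathbb E\,w(z)^2\big)^{1/2},\qquad K:=\omega\Big(\omega+\frac\Delta\sigma\Big). \tag{1.4}$$

Thus $\omega$ is the root mean square Gaussian width of $X$. Let $\alpha_0:=\min_Xv$ be the least feasible risk level. For continuous $f$ and measurable $g$ that is lower semicontinuous in $x$, our results are the following.

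- (i) The value error is $O(d(\mathcal Q))$ for almost every $\alpha\in(\alpha_0,1)$. The solution error is $O(\sqrt{d(\mathcal Q)})$ for almost every $(\alpha,c)\in(\alpha_0,1)\times\mathbb R^n$. The constants do not depend on $\mathcal Q$ and satisfy explicit tail bounds. Neither exponent can be increased.
- (ii) For $c\sim N(0,\sigma^2I_n)$,
$$\int_{\alpha_0+\delta}^1\mathbb E\sup_{d(\mathcal Q)\le\delta}\mathbb H\big(\mathcal S_{\mathcal Q}(\alpha,c),\mathcal S(\alpha,c)\big)^2\,d\alpha\le16K\delta.$$
On every compact $X$ without isolated points, some instance makes the left side at least $K\delta/13$ for all small $\delta$.
- (iii) Suppose that $g$ is uniformly Lipschitz in $\xi$, the Wasserstein error is $\rho$, and the DC parameter is $\epsilon\ge0$. At almost every feasible choice of risk level, constraint threshold and tilt, the solution error is $O(\rho^{1/4}+\epsilon^{1/2})$. The exponent of $\rho$ is optimal.

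Random linear terms are a familiar source of stability. They are used to count Pareto optima in integer programs [2] and to stabilize learning algorithms [3, 4]. The closest result of this kind is due to Ota [15], who proves sharp bounds for the near-maximizers of a Gaussian process at a fixed tolerance. When a constraint is perturbed, the tolerance depends on the same Gaussian vector as the minimizer and can be unbounded. We handle this dependence by bounding the squared error with an area that telescopes over risk levels. Telescoping a geometric functional along nested sets is also the idea behind the use of mean width in [5].

Section 2 contains examples and preliminaries. Section 3 proves (i) and (ii), and Section 4 proves (iii).

We denote Lebesgue measure by $|\cdot|$, the Euclidean norm by $\|\cdot\|$, and the point mass at $u$ by $\boldsymbol\delta_u$. We set $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$ and $\mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$. An infeasible problem has value $+\infty$. Integrals of suprema over ambiguity sets are upper integrals.

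## 2. Motivating examples and preliminaries.

**2.1. Two motivating examples.** Convergence can fail at individual risk levels [18, Example 3.1]. The following examples show what can be expected at the remaining levels.

EXAMPLE 2.1 (the best possible exponents). Let $X$ be the closed unit disc in $\mathbb R^2$ and $f=0$. Let $\xi=(u,\eta)\in S^1\times[-1,1]$ and $g(x,\xi)=u^\top x-\eta$. With $\mathsf U$ uniform on $[-1,1]$, put $\mathcal P=\{\mu\otimes\mathsf U:\mu\in\mathscr P(S^1)\}$.

If $\mu$ has mean $m$, the violation probability is $(1+m^\top x)/2$. Fix any $\alpha\in(1/2,1)$ and $c\ne0$. The feasible set is the disc of radius $R=2\alpha-1$, and the solution is $x^*=-Rc/\|c\|$.

Define $\mathcal P_N$ by restricting $\mu$ to the $N$th roots of unity $u_1,\dots,u_N$. The means then fill the inscribed regular $N$-gon, so

$$d(\mathcal P_N)=\tfrac12\big(1-\cos(\pi/N)\big)\le\pi^2/(4N^2).$$

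For large $N$ the approximate feasible set is the polygon $\{x:u_j^\top x\le R\ \forall j\}$. Its vertices have polar angles that are odd multiples of $\pi/N$, and one of them is optimal.

Let $\phi$ be the polar angle of $x^*$. At least one of $N\phi/\pi$ and $2N\phi/\pi$ is at distance at least $1/3$ from the odd integers. Hence, for infinitely many $N$,

$$\mathbb H\big(\mathcal S_{\mathcal P_N}(\alpha,c),\{x^*\}\big)\ge R\sin\frac{\pi}{3N}\ge\frac{2R}{3N}\ge0.4R\sqrt{d(\mathcal P_N)}. \tag{2.1}$$

For the values, take $\mathcal Q=(1-t)\mathcal P+t\mathscr P(\Xi)$ with small $t>0$. Then $d(\mathcal Q)\le t$ and $v_{\mathcal Q}=(1-t)v+t$, so the value increases by at least $2t(1-\alpha)\|c\|$.

EXAMPLE 2.2 (some tilts must be excluded). Let $X=\Xi=[0,1]^2$, $f(x)=-x_1+x_2^m$ with $m\ge4$, and $g(x,\xi)=x_1-\xi_2x_2-\xi_1$. Let $\mathcal P$ and $\mathcal Q$ be singletons under which $\xi_1$ is uniform, with $\xi_2=0$ and $\xi_2=t$ respectively. Then $d(\mathcal Q)\le t$.

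For every $\alpha\in(0,1)$ and $t\le1-\alpha$, the true solution at $c=0$ is $(\alpha,0)$, while the approximate solution has $x_2=(t/m)^{1/(m-1)}$. Since $m$ is arbitrary, there is no universal Hölder exponent at a prescribed tilt.

**2.2. Assumptions and a maximal inequality.** The following assumption is in force throughout.

ASSUMPTION 2.1. *The set $X$ is nonempty and compact, and $f:X\to\mathbb R$ is continuous. The function $g:X\times\Xi\to\mathbb R$ is lower semicontinuous in $x$ and Borel measurable in $\xi$.*

Joint chance constraints are included by taking $g$ to be a finite maximum.

The indicator of $\{g(x,\xi)>\tau\}$ is lower semicontinuous in $(x,\tau)$. As in [18, Lemma 3.1], Fatou's lemma shows that

$$v_{\mathcal Q}(x,\tau):=\sup_{Q\in\mathcal Q}Q(g(x,\xi)>\tau)$$

is lower semicontinuous in $(x,\tau)$. In particular, feasible sets are compact and $\alpha_0$ is attained. Since $|v_{\mathcal Q}(x)-v(x)|\le d(\mathcal Q)$,

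$$\mathcal F(\alpha-\delta)\subset\mathcal F_{\mathcal Q}(\alpha)\subset\mathcal F(\alpha+\delta)\qquad\text{whenever }d(\mathcal Q)\le\delta. \tag{2.2}$$

We also use the Hardy–Littlewood maximal inequality in dimension $j\in\{1,2\}$. Let $R_\delta=(-\delta,\delta)$ if $j=1$. Let $R_\delta=(-\delta,\delta)\times(-\beta\sqrt\delta,\beta\sqrt\delta)$ if $j=2$, where $\beta>0$ is fixed. For a Borel measure $\mu$ on $\mathbb R^j$, put

$$\mu^*(y):=\sup_{\delta>0}\mu(y+R_\delta)/|R_\delta|.$$

Closed boxes give the same supremum. If two such boxes meet, the smaller lies in the threefold dilation of the larger. The Vitali covering argument therefore gives, for finite $\mu$,

$$|\{\mu^*>t\}|\le3^j\mu(\mathbb R^j)/t. \tag{2.3}$$

If $\mu$ is periodic in the last variable with finite mass per period, (2.3) holds with both sides computed per period. To see this, restrict the supremum to $\delta\le\delta_0$ and apply (2.3) to $\mu$ on $N$ periods with a fixed margin. Divide by $N$, let $N\to\infty$, and then let $\delta_0\to\infty$.

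## 3. Convergence rates for the data-driven problem.

We first identify the role of (1.3). The following elementary statement contains [18, Theorem 3.1], whose argument gives the sufficiency part.

PROPOSITION 3.1. *Let $c=0$ and $\alpha\in(\alpha_0,1)$. The following are equivalent:*

*(a) condition (1.3) holds;*

*(b) $\vartheta(\cdot,0)$ is continuous at $\alpha$;*

*(c) $\vartheta_{\mathcal P_N}(\alpha,0)\to\vartheta(\alpha,0)$ whenever $d(\mathcal P_N)\to0$.*

*They fail for at most countably many $\alpha$. When they hold, $d(\mathcal P_N)\to0$ implies $\mathbb D(\mathcal S_{\mathcal P_N}(\alpha,0),\mathcal S(\alpha,0))\to0$.*

*Proof.* The function $\vartheta(\cdot,0)$ is nonincreasing, so it has at most countably many discontinuities. It is right-continuous because $X$ is compact and $v$ is lower semicontinuous. Its left limit at $\alpha$ is the minimum of $f$ on $\operatorname{cl}\{v<\alpha\}\subset\mathcal F(\alpha)$. Thus (a) and (b) are equivalent.

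By (2.2), (b) implies (c). In that case every cluster point of approximate solutions is feasible and has value $\vartheta(\alpha,0)$, which proves the last assertion.

Finally, take $\mathcal P_N=(1-1/N)\mathcal P+(1/N)\mathscr P(\Xi)$, so that $d(\mathcal P_N)\le1/N$. If $v(x)\ge\alpha$, then $g(x,\xi)>0$ for some $\xi$, and $v_{\mathcal P_N}(x)=(1-1/N)v(x)+1/N>\alpha$. Hence $\vartheta_{\mathcal P_N}(\alpha,0)\ge\vartheta(\alpha-,0)$, and (c) implies (b). ∎

The mean square estimate rests on a planar inequality. It is an analytic relative of Mamikon's theorem on the area swept by tangent segments [1]. For continuous $u$ on $[0,T]$, write $u^\sharp(p):=\max_{0\le\theta\le T}\{u(\theta)-p\theta\}$.

LEMMA 3.2. *Let $u_1\ge u_2$ be concave Lipschitz functions on $[0,T]$, and let $B$ be a compact interval. Put*

$$\Pi(\theta):=\{p\in B:\ u_2(\theta')\le u_1(\theta)+p(\theta'-\theta)\ \text{ for all }\theta'\in[0,T]\}.$$

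*Then each $\Pi(\theta)$ is an interval, possibly empty, and*

$$\int_0^T|\Pi(\theta)|^2\,d\theta\le8\int_B\big(u_1^\sharp(p)-u_2^\sharp(p)\big)\,dp.$$

*Proof.* Let $\varphi(\theta,p)=u_1(\theta)-p\theta-u_2^\sharp(p)$. This function is continuous and concave in each variable separately, and $\Pi(\theta)=\{p\in B:\varphi(\theta,p)\ge0\}$. So $\Pi(\theta)$ is an interval. Wherever $u_1'(\theta)$ exists,

$$\tfrac14|\Pi(\theta)|^2\le\int_{\Pi(\theta)}|u_1'(\theta)-p|\,dp.$$

For fixed $p$, the integral of $|u_1'(\theta)-p|$ over $\{\theta:\varphi(\theta,p)\ge0\}$ is the total variation of a nonnegative concave function on an interval. It is therefore at most

$$2\max_\theta\varphi(\theta,p)=2\big(u_1^\sharp(p)-u_2^\sharp(p)\big).$$

Tonelli's theorem completes the proof. ∎

Call $(C_s)_{s\in\mathbb R}$ a *nested family* if the sets $C_s\subset X$ are nonempty, increase with $s$, and have closed graph $\{(s,x):x\in C_s\}$. For $\delta>0$, define

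$$V(s,c):=\min_{x\in C_s}\{f(x)+c^\top x\},\qquad W(s,\delta,c):=\{x\in C_{s+\delta}:f(x)+c^\top x\le V(s-\delta,c)\}.$$

If $G$ is compact and $C_{s-\delta}\subset G\subset C_{s+\delta}$, then

$$V(s+\delta,c)\le\min_G(f+c^\top x)\le V(s-\delta,c),\qquad \operatorname*{argmin}_G(f+c^\top x)\subset W(s,\delta,c). \tag{3.1}$$

The errors are thus controlled by

$$\lambda(s):=\sup_{\delta>0}\frac{V(s-\delta,0)-V(s+\delta,0)}{\delta},\qquad \kappa(s,c):=\sup_{\delta>0}\frac{\operatorname{diam}W(s,\delta,c)}{\sqrt\delta}.$$

These functions are Borel. Indeed, $V$ is lower semicontinuous. By compactness, the diameter and the directional widths of $\{x\in C_s:f(x)+c^\top x\le y\}$, taken as zero for the empty set, are upper semicontinuous in all parameters. Both numerators increase with $\delta$, so rational $\delta$ suffice in the suprema.

PROPOSITION 3.3. *Let $(C_s)$ be a nested family and $c\sim N(0,\sigma^2I_n)$. For all $t,\delta>0$ and every bounded interval $A$:*

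*(i) $|\{s:\lambda(s)>t\}|\le6\Delta/t$;*

*(ii) $\displaystyle\int_{\mathbb R}\mathbb E\big[(\operatorname{diam}W(s,\delta,c))^2\big]\,ds\le16K\delta$;*

*(iii) $\displaystyle\int_A\operatorname{Prob}\{\kappa(s,c)>t\}\,ds\le250\sqrt{K|A|}/t$.*

*Proof.* The Stieltjes measure $\mu$ of $-V(\cdot,0)$ has mass at most $\Delta$, and $\lambda\le2\mu^*$. So (i) follows from (2.3).

*Step 1: reduction to one variable.* We use the Gaussian rotation of Maurey and Pisier [16]. Let $a,b$ be independent standard Gaussian vectors and put $z(\theta)=a\cos\theta+b\sin\theta$. For each $\theta$, the pair $(z(\theta),z'(\theta))$ has the same law as $(a,b)$.

Fix $a,b$. Let $\bar a,\bar b$ be the midpoints between the extreme values of $a^\top x$ and of $b^\top x$ on $X$. Put

$$q_x(\theta)=(a^\top x-\bar a)\cos\theta+(b^\top x-\bar b)\sin\theta,$$

$$\Lambda=\tfrac12\sqrt{w(a)^2+w(b)^2},\qquad M=\Delta/\sigma+2\Lambda.$$

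Then $|q_x|,|q_x'|,|q_x''|\le\Lambda$. Since $\mathbb E\Lambda^2=\omega^2/2$,

$$\mathbb E[\Lambda M]\le K. \tag{3.2}$$

Define

$$e_x(\theta)=f(x)/\sigma+q_x(\theta)-\Lambda\theta^2/2,\qquad U_s(\theta)=\min_{x\in C_s}e_x(\theta).$$

Both functions are concave in $\theta\in\mathbb R$. The map $s\mapsto U_s(\theta)$ is nonincreasing, with oscillation at most $M$.

The difference between $\sigma e_x(\theta)$ and $f(x)+\sigma z(\theta)^\top x$ does not depend on $x$. Thus every $x\in W(s,\delta,\sigma z(\theta))$ satisfies $x\in C_{s+\delta}$ and $e_x(\theta)\le U_{s-\delta}(\theta)$. By concavity,

$$U_{s+\delta}(\theta')\le e_x(\theta')\le U_{s-\delta}(\theta)+e_x'(\theta)(\theta'-\theta)\qquad(\theta'\in\mathbb R). \tag{3.3}$$

With $x,y$ ranging over $W(s,\delta,\sigma z(\theta))$, set

$$r(s,\delta,\theta):=\max_{x,y}z'(\theta)^\top(x-y)=\max_{x,y}\big(e_x'(\theta)-e_y'(\theta)\big).$$

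For random $a,b$, the law of $r(\cdot,\cdot,\theta)$ does not depend on $\theta$. At $\theta=0$, $r$ is the width of $W(s,\delta,\sigma a)$ in the independent direction $b$.

*Step 2: proof of (ii).* For $\theta\in[0,T]$, all slopes $e_x'(\theta)$ lie in $B=[-\Lambda(T+1),\Lambda]$. Let $\Gamma(s)=\int_BU_s^\sharp(p)\,dp$. By (3.3) and Lemma 3.2, applied with $u_1=U_{s-\delta}$ and $u_2=U_{s+\delta}$,

$$\int_0^Tr(s,\delta,\theta)^2\,d\theta\le8\big(\Gamma(s-\delta)-\Gamma(s+\delta)\big).$$

The function $\Gamma$ is nonincreasing, with oscillation at most $|B|M=(T+2)\Lambda M$. The integral of $\Gamma(s-\delta)-\Gamma(s+\delta)$ over $\mathbb R$ equals $2\delta$ times that oscillation. Hence

$$\int_{\mathbb R}\int_0^Tr(s,\delta,\theta)^2\,d\theta\,ds\le16\delta(T+2)\Lambda M.$$

Take expectations, divide by $T$, and let $T\to\infty$. By (3.2),

$$\int_{\mathbb R}\mathbb E\,r(s,\delta,0)^2\,ds\le16K\delta.$$

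Given $a$, choose $x,y$ attaining the diameter of $W(s,\delta,\sigma a)$. Then $\mathbb E_b\,r(s,\delta,0)^2\ge\mathbb E_b(b^\top(x-y))^2=\|x-y\|^2$. This proves (ii).

*Step 3: proof of (iii).* Fix $a,b$. We may assume $|A|>0$, and also $\Lambda>0$, since otherwise $r=0$. Consider three nonnegative measures:

- $\nu_s=-U_s''$, which is $2\pi$-periodic with mass $2\pi\Lambda$ per period;
- the Stieltjes measure $\mu_\theta$ of $s\mapsto-U_s(\theta)$, which has mass at most $M$;
- $\mu(ds,d\theta)=\mu_\theta(ds)\,d\theta$, which is $2\pi$-periodic in $\theta$ with mass at most $2\pi M$ per period.

Let $m_1=\nu_s^*(\theta)$, $m_2=\mu_\theta^*(s)$ and $m_3=\mu^*(s,\theta)$, where the box parameter $\beta$ will be chosen below. Give $A\times[0,2\pi)$ the measure $ds\,d\theta/(2\pi)$. By (2.3), the sets where $m_1,m_2,m_3$ exceed a number $y>0$ have measures at most

$$3\Lambda|A|/y,\qquad 3M/y,\qquad 9M/y. \tag{3.4}$$

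Fix $(s,\delta,\theta)$ and put $\gamma=U_{s-\delta}-U_{s+\delta}$. For $\ell>0$, apply (3.3) at $\theta-\ell$ with the largest slope and at $\theta+\ell$ with the smallest. Adding the two inequalities gives

$$\begin{aligned}\ell r&\le2U_{s-\delta}(\theta)-U_{s+\delta}(\theta-\ell)-U_{s+\delta}(\theta+\ell)\\&\le\big[2U_s(\theta)-U_s(\theta-\ell)-U_s(\theta+\ell)\big]+2\gamma(\theta)+\gamma(\theta-\ell)+\gamma(\theta+\ell).\end{aligned}$$

The bracket equals $\int_0^\ell\nu_s((\theta-y,\theta+y))\,dy$, which is at most $m_1\ell^2$. With $h=\beta\sqrt\delta$, we also have $\gamma(\theta)\le2\delta m_2$ and $\int_{\theta-h}^{\theta+h}\gamma\le4\delta hm_3$. Integration over $\ell\in(0,h)$ yields

$$rh^2/2\le m_1h^3/3+4\delta h(m_2+m_3).$$

The $m_i$ do not depend on $\delta$, so

$$\sup_{\delta>0}\frac{r(s,\delta,\theta)}{\sqrt\delta}\le\frac{2\beta}3m_1+\frac8\beta(m_2+m_3).$$

If the left side exceeds $t$, then $m_1>3t/(4\beta)$ or $\max\{m_2,m_3\}>\beta t/32$. Choose $\beta=\sqrt{96M/(\Lambda|A|)}$. By (3.4), the set of such $(s,\theta)$ has measure at most

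$$\big(4\beta\Lambda|A|+384M/\beta\big)/t\le79\sqrt{\Lambda M|A|}/t.$$

Taking expectations and using (3.2) with Jensen's inequality, we obtain

$$\int_A\operatorname{Prob}\Big\{\sup_{\delta>0}r(s,\delta,0)/\sqrt\delta>t\Big\}\,ds\le79\sqrt{K|A|}/t.$$

If $\kappa(s,\sigma a)>t$, there are $\delta>0$ and $x,y\in W(s,\delta,\sigma a)$ with $\|x-y\|>t\sqrt\delta$. Given $a$, the event $|b^\top(x-y)|\ge\|x-y\|$ has probability at least $0.317$, and on it $r(s,\delta,0)>t\sqrt\delta$. Since $79/0.317<250$, (iii) follows. ∎

We can now prove the main result.

THEOREM 3.4. *Suppose that Assumption 2.1 holds and $\alpha_0<1$. There are Borel functions $\lambda:(\alpha_0,1)\to[0,\infty]$ and $\kappa:(\alpha_0,1)\times\mathbb R^n\to[0,\infty]$, finite almost everywhere and depending only on $(X,f,g,\mathcal P)$, with the following properties.*

*(i) If $\lambda(\alpha)<\infty$, then every $\mathcal Q$ with $d(\mathcal Q)<\alpha-\alpha_0$ satisfies*

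$$|\vartheta_{\mathcal Q}(\alpha,0)-\vartheta(\alpha,0)|\le\lambda(\alpha)\,d(\mathcal Q).$$

*Moreover, $|\{\lambda>t\}|\le6\Delta/t$ for all $t>0$.*

*(ii) If $\kappa(\alpha,c)<\infty$, then $\mathcal S(\alpha,c)$ is a singleton, and every $\mathcal Q$ with $d(\mathcal Q)<\alpha-\alpha_0$ satisfies*

$$\mathbb H\big(\mathcal S_{\mathcal Q}(\alpha,c),\mathcal S(\alpha,c)\big)\le\kappa(\alpha,c)\sqrt{d(\mathcal Q)}.$$

*If $\alpha$ is uniform on an interval $A\subset(\alpha_0,1)$ and $c\sim N(0,\sigma^2I_n)$ is independent of $\alpha$, then for all $t>0$,*

$$\operatorname{Prob}\{\kappa(\alpha,c)>t\}\le\frac{250}{t}\sqrt{\frac K{|A|}}.$$

*(iii) For $0<\delta<1-\alpha_0$ and $c\sim N(0,\sigma^2I_n)$,*

$$\int_{\alpha_0+\delta}^1\mathbb E\sup_{d(\mathcal Q)\le\delta}\mathbb H\big(\mathcal S_{\mathcal Q}(\alpha,c),\mathcal S(\alpha,c)\big)^2\,d\alpha\le16K\delta.$$

*Proof.* Since $v$ is lower semicontinuous, $C_s=\mathcal F(\max\{s,\alpha_0\})$ is a nested family. Take its functions $\lambda$ and $\kappa$.

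Suppose that $\delta>0$ and $d(\mathcal Q)\le\delta\le\alpha-\alpha_0$. By (2.2), both $\mathcal F_{\mathcal Q}(\alpha)$ and $\mathcal F(\alpha)$ lie between $C_{\alpha-\delta}$ and $C_{\alpha+\delta}$. By (3.1), the two optimal values differ by at most $V(\alpha-\delta,c)-V(\alpha+\delta,c)$, and both solution sets are nonempty subsets of $W(\alpha,\delta,c)$.

Part (iii) now follows from Proposition 3.3(ii). Letting $\delta\downarrow d(\mathcal Q)$ gives the error bounds in (i) and (ii). Letting $\delta\downarrow0$ in $\operatorname{diam}\mathcal S(\alpha,c)\le\kappa(\alpha,c)\sqrt\delta$ gives uniqueness. The tail bounds are Proposition 3.3(i) and (iii). They imply finiteness almost everywhere, since the Gaussian density is positive. ∎

The exceptional sets do not depend on $\mathcal Q$. The error bounds therefore apply to every realization of a data-driven sequence $\mathcal P_N$, even one chosen with knowledge of $(\alpha,c)$. Finiteness of $\kappa$ is related to Krylov's differentiability theorem for functions that are convex in space and monotone in time [13], which we have not used.

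The dimension enters only through $\omega$. The function $w$ is Lipschitz with constant $D=\operatorname{diam}X$, so the Gaussian Poincaré inequality gives

$$\omega^2\le(\mathbb E\,w)^2+D^2. \tag{3.5}$$

For example, if $X$ lies in the unit simplex, as in the portfolio problems of [18], then $\omega^2\le8\ln n+2$.

The next theorem shows that $K$ is the correct constant in (iii) for each decision set without isolated points. This includes every compact convex set with more than one point.

THEOREM 3.5. *Let $X$ be nonempty and compact without isolated points. Let $\Delta\ge0$ and $\sigma>0$, and define $K$ by (1.4). There are a Lipschitz $f$ with oscillation at most $\Delta$, a finite $\Xi$, a function $g$ that is Lipschitz in $x$, and a singleton $\mathcal P$ with $\alpha_0=0$, such that the following holds. For every sufficiently small $\delta>0$, some singleton $\mathcal Q$ with $d(\mathcal Q)=\delta$ satisfies*

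$$\int_\delta^1\mathbb E\,\mathbb H\big(\mathcal S_{\mathcal Q}(\alpha,c),\mathcal S(\alpha,c)\big)^2\,d\alpha\ge\frac{K\delta}{13},\qquad c\sim N(0,\sigma^2I_n).$$

*Proof.* By rescaling the objective and translating $X$, we may assume $\sigma=1$ and $0\in X$. Put $z=-c$, and write $h_Y(z)=\max_{y\in Y}z^\top y$ for compact $Y$.

*Step 1: an identity.* Consider a list of distinct pairs $(y_j,\zeta_j)\in X\times[0,\Delta]$, $j=1,\dots,m$. Define

$$h_j(z)=\max_{i\le j}\{z^\top y_i+\zeta_i\},\qquad x_j=\nabla h_j(z),\qquad\Sigma=\sum_{j=2}^m\mathbb E\|x_j-x_{j-1}\|^2.$$

Almost surely the numbers $z^\top y_i+\zeta_i$ are distinct. Then either $x_j=y_j$, or both $h_j=h_{j-1}$ and $x_j=x_{j-1}$. Gaussian integration by parts gives

$$\mathbb E\,x_j^\top(x_j-x_{j-1})=\mathbb E\,y_j^\top\nabla(h_j-h_{j-1})=\mathbb E\big[z^\top y_j\,(h_j-h_{j-1})\big]=\mathbb E\big[z^\top x_j\,(h_j-h_{j-1})\big].$$

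Sum the identity $\|x_j-x_{j-1}\|^2=\|x_{j-1}\|^2-\|x_j\|^2+2x_j^\top(x_j-x_{j-1})$ over $j$. Since $\|x_m\|\le D$,

$$\Sigma\ge-D^2+2\sum_{j=2}^m\mathbb E\big[z^\top x_j\,(h_j-h_{j-1})\big]. \tag{3.6}$$

*Step 2: a list with large $\Sigma$.* Take a finite $Y\subset X$ containing $0$ and an integer $J\ge1$. First list $Y\times\{0\}$, starting with $(0,0)$. If $\Delta>0$, continue with the blocks $Y\times\{l\Delta/J\}$ for $l=1,\dots,J$.

In the first block $z^\top x_j=h_j$, and $2h_j(h_j-h_{j-1})\ge h_j^2-h_{j-1}^2$. In block $l\ge1$ we have $z^\top x_j\ge h_j-l\Delta/J\ge h_Y-\Delta/J$. The increments $h_j-h_{j-1}$ in these later blocks are nonnegative and sum to $\Delta$. Hence (3.6) gives

$$\Sigma\ge\mathbb E\,h_Y^2-D^2+2\Delta(\mathbb E\,h_Y-\Delta/J).$$

Let $\Sigma^*$ be the supremum of $\Sigma$ over all lists. Letting $Y$ become dense and $J\to\infty$, we get $\Sigma^*\ge\mathbb E\,h_X^2-D^2+2\Delta\,\mathbb E\,h_X$. Two points at distance $D$ with $\zeta_1=\zeta_2=0$ give $\Sigma^*\ge D^2/2$. Therefore

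$$3\Sigma^*\ge\mathbb E\,h_X^2+2\Delta\,\mathbb E\,h_X.$$

Since $w(z)=h_X(z)+h_X(-z)$, we have $\mathbb E\,h_X^2\ge\omega^2/4$ and $2\,\mathbb E\,h_X=\mathbb E\,w$. Also $\mathbb E\,w\ge D\sqrt{2/\pi}$, so (3.5) implies $\mathbb E\,w\ge\omega/2$. Thus $\Sigma^*\ge K/12>0$.

Fix a list with $\Sigma>K/13$. For almost every $z$, the maximizing indices are unchanged by sufficiently small moves of the points $y_j$. By dominated convergence, $\Sigma$ is continuous under such moves. As $X$ has no isolated points, we can make the $y_j$ distinct while keeping $\Sigma>K/13$.

*Step 3: the chance constraint.* Choose a Lipschitz $f:X\to[-\Delta,0]$ with $f(y_j)=-\zeta_j$. Put $Y_j=\{y_1,\dots,y_j\}$, $\Xi=\{1,\dots,m\}$ and $g(x,j)=\operatorname{dist}(x,Y_j)$. Let $\mathcal P$ consist of the uniform distribution. Then $v(y_j)=(j-1)/m$, and $v=1$ outside $Y_m$.

For $\delta\le1/m$, obtain $\mathcal Q$ by moving mass $\delta$ from $m$ to $1$. This raises $v(y_j)$ by $\delta$ for $j\ge2$ and leaves all other values unchanged, so $d(\mathcal Q)=\delta$. For $j=2,\dots,m$ and $\alpha\in[(j-1)/m,(j-1)/m+\delta)$,

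$$\mathcal F(\alpha)=Y_j,\qquad\mathcal F_{\mathcal Q}(\alpha)=Y_{j-1}.$$

Almost surely the unique solutions are $x_j$ and $x_{j-1}$. These intervals are disjoint subsets of $[\delta,1)$, so the integral is at least $\delta\Sigma$. ∎

## 4. Wasserstein errors and the DC approximation.

A discretization of $\mathcal P$ can be accurate in the Wasserstein metric while $d(\mathcal Q)$ stays large. In this section we assume, for some $L>0$,

$$|g(x,\xi)-g(x,\xi')|\le L\|\xi-\xi'\|\qquad(x\in X,\ \xi,\xi'\in\Xi). \tag{4.1}$$

Let $\rho(\mathcal Q)$ be the Hausdorff distance between $\mathcal Q$ and $\mathcal P$ under the Wasserstein metric $\sup_\phi|\mathbb E_P\phi-\mathbb E_Q\phi|$, where $\phi$ ranges over bounded 1-Lipschitz functions.

The DC function of [18] is $\Psi(t,\epsilon)=(t_+-(t-\epsilon)_+)/\epsilon$. We set $\Psi(t,0)=\mathbb 1_{\{t>0\}}$, so that the exact constraint is included. For a threshold $\tau\in\mathbb R$, consider

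$$\min_{x\in X}\ f(x)+c^\top x\quad\text{s.t.}\quad\sup_{Q\in\mathcal Q}\mathbb E_Q\Psi(g(x,\xi)-\tau,\epsilon)\le\alpha. \tag{4.2}$$

Its feasible set $\mathcal F^\epsilon_{\mathcal Q}(\alpha,\tau)$ is compact by Fatou's lemma. Denote its value and solution set by $\vartheta^\epsilon_{\mathcal Q}$ and $\mathcal S^\epsilon_{\mathcal Q}$, suppressing $(\alpha,\tau,c)$. We omit both indices when $\mathcal Q=\mathcal P$ and $\epsilon=0$.

Some thresholds must be excluded. Take $X=\{0,1\}$, $f(x)=-x$, $g(x,\xi)=\xi+x-1$, $\mathcal P=\{\boldsymbol\delta_0\}$ and $\mathcal P_N=\{\boldsymbol\delta_{1/N}\}$. At $\tau=\epsilon=c=0$, convergence fails for every $\alpha\in(0,1)$.

Put

$$\mathcal O_\delta=\{(\alpha,\tau)\in(0,1)\times\mathbb R:\mathcal F(\alpha-\delta,\tau-L\delta)\ne\emptyset\},\qquad\mathcal O=\bigcup_{\delta>0}\mathcal O_\delta.$$

Thus $\mathcal O$ is the interior of the set of feasible pairs with $0<\alpha<1$.

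THEOREM 4.1. *Suppose that Assumption 2.1 and (4.1) hold. For a nonempty $\mathcal Q$ and $\epsilon\ge0$, write $e=\sqrt{\rho(\mathcal Q)}+\epsilon/L$.*

*(i) Let $c=0$. For almost every $(\alpha,\tau)\in\mathcal O$, we have $|\vartheta^\epsilon_{\mathcal Q}-\vartheta|=O(e)$ and $\mathbb D(\mathcal S^\epsilon_{\mathcal Q},\mathcal S)\to0$ as $e\to0$.*

*(ii) For almost every $(\alpha,\tau,c)\in\mathcal O\times\mathbb R^n$, we have $\mathbb H(\mathcal S^\epsilon_{\mathcal Q},\mathcal S)=O(\sqrt e)$ as $e\to0$.*

*(iii) For $\delta>0$, a bounded interval $I$, and $c\sim N(0,\sigma^2I_n)$,*

$$\iint_{\mathcal O_\delta\cap\{\tau\in I\}}\mathbb E\sup_{(\mathcal Q,\epsilon):\,e<\delta}\mathbb H(\mathcal S^\epsilon_{\mathcal Q},\mathcal S)^2\,d\alpha\,d\tau\le16(|I|+L)K\delta.$$

*The null sets and implied constants do not depend on $(\mathcal Q,\epsilon)$.*

*Proof.* For $h>0$ we have $\mathbb 1_{\{t>h\}}\le\Psi(t,h)\le\mathbb 1_{\{t>0\}}$, and $\Psi(g(x,\cdot)-\tau,h)$ is $(L/h)$-Lipschitz. Hence, for every $\tau$,

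$$v_{\mathcal Q}(x,\tau+h)\le v(x,\tau)+L\rho(\mathcal Q)/h,\qquad v(x,\tau+h)\le v_{\mathcal Q}(x,\tau)+L\rho(\mathcal Q)/h.$$

Let $\delta>e$. Use the first inequality at threshold $\tau-L\delta$ with $h=L\delta$, and the second at threshold $\tau+\epsilon$ with $h=L\delta-\epsilon$. In both cases $L\rho(\mathcal Q)/h\le\delta$. Therefore

$$\mathcal F(\alpha-\delta,\tau-L\delta)\subset\mathcal F^0_{\mathcal Q}(\alpha,\tau)\subset\mathcal F^\epsilon_{\mathcal Q}(\alpha,\tau)\subset\mathcal F^0_{\mathcal Q}(\alpha,\tau+\epsilon)\subset\mathcal F(\alpha+\delta,\tau+L\delta). \tag{4.3}$$

Fix $\tau_0\in\mathbb R$. The sets $\mathcal F(s,\tau_0+Ls)$ increase with $s$ and have closed graph. By compactness there is a least $s_0\in[0,1]$ for which the set is nonempty. Replacing $s$ by $\max\{s,s_0\}$ gives a nested family $(C_s)$.

Suppose that $\tau=\tau_0+L\alpha$, $(\alpha,\tau)\in\mathcal O_\delta$ and $e<\delta$. By (4.3), the true and approximate feasible sets both lie between $C_{\alpha-\delta}$ and $C_{\alpha+\delta}$. As in Theorem 3.4, (3.1) and Proposition 3.3 give the rates in (i) and (ii) almost everywhere on this line. They also bound the integral in (iii) along this line, taken with respect to $\alpha$, by $16K\delta$.

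The graph of $\mathcal F(\cdot,\cdot)$ is closed. So the value gap and the diameter in (3.1) are jointly Borel on $\mathcal O_\delta\times\mathbb R^n$, by the argument preceding Proposition 3.3. The same holds for their normalized suprema over rational $\delta$ with $(\alpha,\tau)\in\mathcal O_\delta$. We may therefore apply Fubini's theorem in the coordinates $(\alpha,\tau_0)$, whose Jacobian is one. This proves the rates in (i) and (ii). It also proves (iii), where $\tau_0$ ranges over an interval of length $|I|+L$.

Finally, in (i), every cluster point of approximate solutions as $e\to0$ is feasible by (4.3). It is optimal because the values converge. ∎

In [18, Theorem 4.3], the limit $N\to\infty$ is taken before $\epsilon\downarrow0$, and a strict feasibility condition is imposed for each small $\epsilon$. At the parameters covered by Theorem 4.1, the two limits can be taken together at any relative speed.

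EXAMPLE 4.2 (the exponents of $\rho$ are optimal). Use the data of Example 2.1 with $\epsilon=0$, $c\ne0$, $\alpha\in(1/2,1)$ and $R:=2\alpha-1+\tau\in(0,1)$. The true feasible set is the disc of radius $R$.

Let $N$ be large and $h=\pi^2/(2N^2)$. For $y\in[-1,1-h]$, obtain $\mathsf U_y$ from $\mathsf U$ by moving the mass of $[y,y+h]$ to $y$. Put

$$\mathcal Q_N=\mathcal P\cup\{\boldsymbol\delta_{u_j}\otimes\mathsf U_y:\ 1\le j\le N,\ -1\le y\le1-h\}.$$

Then $\rho(\mathcal Q_N)\le h^2/4$. For $t>-1$ we have $\sup_y\mathsf U_y(\eta<t)=\mathsf U(\eta<t+h)$. The added distributions therefore impose the constraints $u_j^\top x\le R-h$. Since $h\ge1-\cos(\pi/N)$, this polygon has circumradius at most $R-(1-R)h$, so it is the approximate feasible set.

The value error is thus at least

$$(1-R)h\|c\|\ge2(1-R)\|c\|\,\rho(\mathcal Q_N)^{1/2}.$$

The vertices have the same polar angles as in (2.1). Hence, for infinitely many $N$, the solution error is at least $2R/(3N)\ge0.4R\,\rho(\mathcal Q_N)^{1/4}$.

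## 5. Conclusion.

Under Assumption 2.1 alone, the data-driven MPDRCC has a linear value error at almost every feasible risk level, and a square root solution error at almost every feasible risk level and tilt. Both exponents are optimal. On each compact decision set without isolated points, the best constant in the integrated mean square bound is $\omega(\omega+\Delta/\sigma)$ up to an absolute factor.

The results concern global solutions. They do not certify a rate at a prescribed parameter, and the examples show that exceptional parameters cannot be avoided under these assumptions. We do not claim that the tail exponent in Theorem 3.4(ii), or the dependence on $\epsilon$ in Theorem 4.1, is optimal.
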